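# Feature Distortion in Private Fine-tuning: A Corrected Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Ke, Hou, Oh and Fanti study a continuous model of differentially private full fine-tuning (DP-FFT) for 2-layer ReLU networks of width $h$. Their main theorem says that a random linear head distorts some pre-trained feature with probability $1-2^{-h}$. Its companion says that an initial phase of linear probing (DP-LP) prevents distortion forever. We show that **both statements are false as printed**, so neither has a proof at full strength, and we give short proofs of sharp replacements. For a generic backbone, distortion has probability at least $1-N2^{-h}$, where $N$ counts sign patterns and is polynomial in $h$ for fixed data. When the features start below an explicit alignment threshold, the probability is exactly $1-2^{-h}$. After linear probing, alignment is monotone up to the same threshold.

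## 1 Introduction

Private fine-tuning usually attaches a new linear head to a public backbone and trains both with DP-SGD (Abadi et al., 2016). Because the head is random, the first updates can damage the backbone. Training the head alone at the start is a practical remedy (Kumar et al., 2022; Tang et al., 2023).

Ke et al. (2025) explain these effects through the cosine between a neuron and the mean of its class. In their argument, the sign of the neuron's head weight decides whether this cosine rises or falls. However, the gradient follows a *loss-weighted* class mean, whose weights also depend on the random head. This leaves two questions: (1) how likely is distortion once the weights are included, and (2) what does linear probing guarantee?

**Main contributions.**

1. **A short proof of feature distortion.** Theorem 3.3 obtains the probability $1-2^{-h}$ from a one-line inequality when the initial alignment is below a threshold. Without the threshold, a union bound gives $1-N2^{-h}$. Neither argument estimates the loss weights.
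2. **A guarantee for linear probing.** Theorem 3.4 gives monotone alignment up to the threshold. If alignment is measured by the inner product, both original conclusions hold with no added hypothesis (Proposition 3.5).
3. **Counterexamples and sharpness.** Section 3.2 refutes the printed statements. The same examples show that the factor $N$ and the threshold in Theorem 3.4 cannot be improved in general.

### 1.1 Related Work

The closest work is Ke et al. (2025). The model, the derivative of the cosine, and the idea of using the signs of the head are theirs. Their Appendix B.1 treats a relaxed data model under an upper bound on the initial cosine, using two estimates of loss-weighted sums. Theorem 3.3(i) borrows this type of hypothesis, with a threshold at least as large, and uses one inequality per example instead. We do not treat the relaxed model, and we know of no earlier correction of their theorems.

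The data assumption and the invariant-cone argument come from Phuong and Lampert (2021) and Min et al. (2024). Under small initialization, neurons are known to approach a max-margin direction (Phuong and Lampert, 2021; Min et al., 2025), and this fact motivates our second counterexample. Comparing random signs with the regions of a hyperplane arrangement is a classical idea of Wendel (1962) and Cover (1965).

Kumar et al. (2022) introduced the theory of feature distortion for linear networks. Boursier and Flammarion (2026) report, in a teacher–student model, that linear probing only postpones distortion.

## 2 Continuous modeling of private fine-tuning

**Notation.** Norms are Euclidean, $\cos(u,u')=u^\top u'/(\|u\|\|u'\|)$, and a dot denotes a time derivative. The data are $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\in[n]$, and both labels occur. For $c=\pm1$, put $I_c=\{i:y_i=c\}$ and $\bar x_c=\sum_{i\in I_c}x_i$. With $\phi(u)=\max(u,0)$, the network and the per-example losses are

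$$f(x)=\sum_{j=1}^h v_j\,\phi(w_j^\top x),\qquad \ell_i=e^{-y_if(x_i)}.$$

**Zeroth order dynamics.** Ke et al. state both theorems for the zeroth order approximation of Langevin diffusion. Its parameters follow the gradient flow of $\sum_i\ell_i$:

$$\dot v_j=\sum_i\ell_i\,y_i\,\phi(w_j^\top x_i),\qquad \dot w_j=v_j\sum_i\ell_i\,\phi'(w_j^\top x_i)\,y_ix_i.\tag{1}$$

We use the same model. DP-FFT means (1), and DP-LP means the first equation with every $w_j$ frozen. Solutions are absolutely continuous and satisfy the equations almost everywhere. Any value $\phi'(0)\in[0,1]$ is allowed.

## 3 Representation Alignment

### 3.1 Theory

The following two hypotheses are those of Ke et al. They are in force throughout.

**Assumption 3.1 (Data correlation).** $\mu:=\min_{i,k}\cos(y_ix_i,y_kx_k)>0$.

Let $S_c$ be the set of $w$ with $w^\top x_i>0$ for $i\in I_c$ and $w^\top x_i\le0$ for $i\notin I_c$.

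**Assumption 3.2 (Collapsed neural features).** At $t=0$, each $w_j$ lies in $S_{c(j)}$ for some label $c(j)$.

Write $\rho_j(t)=\cos(w_j(t),\bar x_{c(j)})$. We say that *distortion* occurs if, under DP-FFT from time $0$, some $j$ has $\dot\rho_j<0$ on an interval $(0,\Delta t)$. Let $P_\beta$ be its probability when $v(0)\sim\mathcal N(0,\beta I_h)$. The printed statements are:

- **Claim D** (Ke et al., Theorem 3.3). $P_\beta=1-2^{-h}$ for every $\beta>0$.
- **Claim M** (Ke et al., Theorem 3.4). After DP-LP for a suitable time $\Delta t$, DP-FFT has $\dot\rho_j(t)\ge0$ for all $j$ and all $t>\Delta t$.

**Two formulas.** For a neuron $j$ of class $c=c(j)$, define

$$a_j=c\,v_j,\qquad z_c=\sum_{i\in I_c}\ell_ix_i,\qquad p_j=\bar x_c-\frac{w_j^\top\bar x_c}{\|w_j\|^2}\,w_j,\qquad \kappa_c=\min_{i\in I_c}\cos(x_i,\bar x_c).$$

The triangle inequality gives $\kappa_c\ge\mu$. While $w_j$ is in the interior of $S_c$, equation (1) reads $\dot w_j=a_jz_c$. The chain rule then gives

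$$\dot\rho_j=\frac{a_j\;p_j^\top z_c}{\|w_j\|\,\|\bar x_c\|}.\tag{2}$$

For $w_j\in S_c$ we have $\rho_j>0$, so every $i\in I_c$ satisfies

$$\frac{p_j^\top x_i}{\|\bar x_c\|\,\|x_i\|}=\cos(x_i,\bar x_c)-\rho_j\cos(w_j,x_i)\ \ge\ \kappa_c-\rho_j.\tag{3}$$

The printed proofs (Ke et al., Appendix C.1) evaluate the sign of (2) as though $z_c$ were a positive multiple of $\bar x_c$. That step is valid when the losses within a class are equal. In general, $p_j^\top z_c$ can be negative.

**Generic backbones.** Call the backbone *generic* if no $w_j(0)$ is parallel to $\bar x_{c(j)}$ or orthogonal to an input. For $d\ge2$ this excludes a null set. Some exclusion is needed: if each class is a single point and its neurons are parallel to it, every $\rho_j$ is initially constant and $P_\beta=0$.

For a generic backbone, let $\Sigma\subseteq\{\pm1\}^h$ consist of the vectors

$$\Big(\operatorname{sign}\sum_{i\in I_{c(j)}}\lambda_i\,p_j(0)^\top x_i\Big)_{j\in[h]},\qquad\lambda\in(0,\infty)^n,$$

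that have no zero entry. Put $N=|\Sigma|$. The set $\Sigma$ does not depend on the head.

**Theorem 3.3 (A random head distorts features).** *Let the backbone be generic and let $\beta>0$.*

*(i) If $\rho_j(0)\le\kappa_{c(j)}$ for all $j$, then $P_\beta=1-2^{-h}$.*

*(ii) In all cases $P_\beta\ge1-N2^{-h}$, and $N\le2h^{r-1}$ with $r=\min(n,2d)$.*

*(iii) In all cases $P_\beta\to1-2^{-h}$ as $\beta\to0$.*

The same threshold controls the flow after linear probing, and here genericity is not needed.

**Theorem 3.4 (Linear probing limits distortion).** *For every initial head and every sufficiently large $\Delta t$, running DP-LP until $\Delta t$ and DP-FFT afterwards gives*

$$\dot\rho_j(t)>0\quad\text{whenever } t>\Delta t\text{ and }\rho_j(t)<\kappa_{c(j)}.$$

*In particular, $\min\{\rho_j(t),\kappa_{c(j)}\}$ is non-decreasing on $[0,\infty)$ for every $j$.*

These qualifications arise only because the cosine divides by $\|w_j\|$.

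**Proposition 3.5 (Unnormalized alignment).** *For every $\beta>0$, with probability exactly $1-2^{-h}$, DP-FFT makes some $w_j^\top\bar x_{c(j)}$ strictly decrease on an initial interval. After sufficiently long DP-LP, DP-FFT makes every $w_j^\top\bar x_{c(j)}$ strictly increase for all time.*

Appendix B.1 proves these three results.

### 3.2 Counterexamples on Representation Alignment

In the first family of examples, the distortion probability can be computed exactly.

**Proposition 3.6 (Claim D fails).** *For every $h\ge1$, $0\le k\le h$ and $A>0$, there are inputs of equal norm and a generic backbone satisfying Assumptions 3.1 and 3.2 with $N=2^k$ and*

$$P_\beta=1-2^{-h}(1+\eta)^k\quad\text{for all }\beta>0,\qquad\text{where }\eta=\mathbb P\big(|\mathcal N(0,\beta)|>A\big).$$

For $k\ge1$, this is less than $1-2^{-h}$ at every $\beta$. Thus Claim D fails even when read as a lower bound. As $A/\sqrt\beta\to0$, the probability tends to $1-N2^{-h}$, so the first bound in Theorem 3.3(ii) is sharp. Taking $k=h$ shows that no positive lower bound can depend on $h$ and $\beta$ alone.

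**Proposition 3.7 (Claim M fails).** *Give $x_1=(1,0)$ and $x_2=(2,1)$ the label $+1$, and give their negatives the label $-1$. Let $h=2$ and $w_1(0)=-w_2(0)=(1,2)$. For every initial head and every switching time $\Delta t\ge0$, some $\dot\rho_j$ is negative at some time after $\Delta t$. For all large $\Delta t$, the cosine $\rho_1$ reaches $1$ and then converges to $\kappa_{+1}=3/\sqrt{10}$.*

In this example, Theorem 3.4 fails for every threshold larger than $\kappa_{+1}$. Appendix B.2 proves both propositions.

## 4 Conclusion and Discussion

The mechanism proposed by Ke et al. survives the correction: a random head tends to damage features, and linear probing repairs the signs responsible. Their exact conclusions hold for inner products. For cosines, they hold below the threshold $\kappa_c$ and can fail above it. Their Corollary 3.5 and Theorem 5.1 repeat the cosine conclusions, so the counterexamples apply to those statements too.

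**Limitations and open questions.** Like the original claims, our results concern the zeroth order flow, whose parameters carry no privacy noise. We do not examine the loss bounds or experiments of Ke et al. Proposition 3.6 uses $2^{h+1}$ examples, and we have not determined the best power of $h$ in Theorem 3.3(ii) for fixed data.

## A Technical results

Parts (ii) and (iii) of Theorem 3.3 use two classical facts.

**Fact A.1** (see Mityagin, 2020). A real-analytic function on $\mathbb R^h$ that is not identically zero vanishes only on a Lebesgue null set.

**Fact A.2** (Schläfli; see Cover, 1965). Any $h$ hyperplanes through the origin divide a real vector space of dimension at most $r$ into at most $2\sum_{k=0}^{r-1}\binom{h-1}{k}\le2h^{r-1}$ open regions.

## B Appendix: Representation alignment

### B.1 Theory

At $t=0$ the $a_j$ are independent $\mathcal N(0,\beta)$ variables, so $\operatorname{sign}(a)$ is uniform on $\{\pm1\}^h$.

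**Proof of Theorem 3.3.** By genericity, (2) holds near $t=0$ with a continuous right side. Evaluate $a_j$ and $g_j:=p_j^\top z_{c(j)}$ at $t=0$. Whenever every $a_jg_j$ is nonzero,

$$\text{no distortion}\iff\operatorname{sign}(a)=\operatorname{sign}(g).\tag{4}$$

(i) By (3), the numbers $p_j^\top x_i$ with $i\in I_{c(j)}$ are nonnegative. Their sum is $p_j^\top\bar x_{c(j)}=\|p_j\|^2>0$. Hence every $g_j$ is positive, and the event (4) has probability $2^{-h}$.

(ii) Each $g_j$ is an analytic function of $a$ that equals $\|p_j\|^2>0$ at $a=0$. By Fact A.1, the equivalence (4) applies almost surely. Since $\operatorname{sign}(g)\in\Sigma$,

$$1-P_\beta\le\mathbb P\big(\operatorname{sign}(a)\in\Sigma\big)=N2^{-h}.$$

The sums defining $\Sigma$ form a linear map $\mathbb R^n\to\mathbb R^h$. This map factors through the pair $\big(\sum_{i\in I_c}\lambda_ix_i\big)_{c=\pm1}\in\mathbb R^{2d}$, so its image has dimension at most $r$. Distinct elements of $\Sigma$ correspond to distinct regions cut from the image by the $h$ coordinate hyperplanes. Fact A.2 now bounds $N$.

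(iii) As $\beta\to0$, each $g_j$ tends in probability to $\|p_j\|^2>0$. Apply (4). ∎

**Proof of Theorem 3.4.** In either phase, as long as $w_j\in S_{c(j)}$,

$$\dot a_j=\sum_{i\in I_{c(j)}}\ell_i\,w_j^\top x_i>0.\tag{5}$$

*1. DP-LP makes every $a_j$ positive.* The coefficients $w_j^\top x_i$ in (5) are positive constants. So the speeds $\dot a_j$ within one class are within constant factors of each other. If one $a_j$ stayed bounded, all head weights of its class would stay bounded. The losses of that class, and hence $\dot a_j$, would then be bounded below by a positive constant, a contradiction. Thus every $a_j\to\infty$. Take $\Delta t$ large enough that all of them are positive.

*2. DP-FFT keeps them positive.* Put $m_{jk}=c(j)\,y_k\,w_j^\top x_k$. The condition $w_j\in S_{c(j)}$ says that all $m_{jk}\ge0$, strictly for $k\in I_{c(j)}$. By (1),

$$\dot m_{jk}=a_j\sum_i\ell_i\,\phi'(w_j^\top x_i)\,(y_ix_i)^\top(y_kx_k).\tag{6}$$

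By Assumption 3.1, the sum is nonnegative, and it is positive if some $w_j^\top x_i>0$. Up to a first zero of $a_j$, no $m_{jk}$ decreases, so $w_j$ stays in $S_{c(j)}$. Then $a_j$ increases by (5), so no such zero exists. Consequently every $m_{jk}$ strictly increases, and $w_j$ is interior to $S_{c(j)}$ for $t>\Delta t$.

*3. Conclusion.* If $\rho_j<\kappa_{c(j)}$, then (3) gives $p_j^\top z_{c(j)}>0$, and (2) gives $\dot\rho_j>0$. Hence the locally Lipschitz function $\min\{\rho_j,\kappa_{c(j)}\}$ has a nonnegative derivative almost everywhere.

Both phases exist for all time, because the losses decrease along them and so the velocity grows at most linearly in the parameters. ∎

**Proof of Proposition 3.5.** We have $w_j^\top\bar x_{c(j)}=\sum_{k\in I_{c(j)}}m_{jk}$. Near $t=0$, neuron $j$ is active on its own class. By (6), this inner product therefore strictly decreases if $a_j(0)<0$ and strictly increases if $a_j(0)>0$. Some $a_j(0)$ is negative with probability $1-2^{-h}$. The second assertion follows from step 2 above. ∎

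### B.2 Counterexamples

**Proof of Proposition 3.6.** Let $e_0,\dots,e_h$ be orthonormal and fix $0<\epsilon<h^{-1/2}$. For each $s\in\{\pm1\}^h$ and each label $c$, include the example $(cx_s,c)$, where

$$x_s=e_0+\epsilon\sum_{j=1}^hs_je_j.$$

Assumption 3.1 holds because $x_s^\top x_{s'}\ge1-h\epsilon^2>0$. Also $\bar x_c=c\,2^he_0$. Choose the labels $c(j)$ arbitrarily and set

$$w_j(0)=c(j)\,R\,(e_0+\delta_je_j),\qquad R=\frac{\ln3}{\epsilon^2A},\qquad\delta_j=\begin{cases}\epsilon/2,&j\le k,\\ \epsilon,&j>k.\end{cases}$$

Since $\delta_j>0$ and $1+\epsilon\delta_js_j>0$, the backbone is generic and satisfies Assumption 3.2.

Fix $j$ and put $c=c(j)$. The vector $p_j$ is a positive multiple of $c(\delta_je_0-e_j)$. Hence $p_j^\top(cx_s)$ equals $\delta_j-\epsilon s_j$ up to a positive factor independent of $s$. The initial loss of the example $cx_s$ is

$$\prod_{l:\,c(l)=c}\exp\big(-Ra_l(1+\epsilon\delta_ls_l)\big).$$

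Under these product weights, the average of $s_j$ is $-\tanh(R\epsilon\delta_ja_j)$. Therefore

$$\operatorname{sign}(g_j)=\operatorname{sign}\big(\delta_j+\epsilon\tanh(R\epsilon\delta_ja_j)\big)=\begin{cases}\operatorname{sign}(a_j+A),&j\le k,\\ +1,&j>k,\end{cases}$$

where we used $\tanh(\tfrac12\ln3)=\tfrac12$.

By (4), up to a null set, distortion is absent exactly when $a_j\notin[-A,0]$ for all $j\le k$ and $a_j>0$ for all $j>k$. These events are independent, with probabilities $(1+\eta)/2$ and $1/2$ respectively. This gives the formula for $P_\beta$.

Varying $a$ realizes all $2^k$ patterns in the first $k$ coordinates. For $j>k$ we have $\delta_j-\epsilon s_j\ge0$ for all $s$, so no choice of weights gives a negative sign. Thus $N=2^k$. ∎

**Proof of Proposition 3.7.** Here $\mu=2/\sqrt5$, $\bar x_{+1}=(3,1)$ and $\kappa_{\pm1}=3/\sqrt{10}$. Both neurons start in the interiors of their cones, with $\rho_j=1/\sqrt2<\kappa_{\pm1}$, and DP-LP does not move them. If some $a_j(\Delta t)<0$, then (2) and (3) give $\dot\rho_j<0$ just after the switch.

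Otherwise, which is the case for all large $\Delta t$, both $a_j$ are positive just after the switch by (5). Step 2 of the proof of Theorem 3.4 then applies. Writing $a=a_1$ and $w_1=(u_1,u_2)$, we have for all $t>\Delta t$

$$\dot u_1=a(\ell_1+2\ell_2),\qquad\dot u_2=a\ell_2,\qquad\dot a=u_1\ell_1+(2u_1+u_2)\ell_2,$$

with $\ell_1=e^{-au_1}$ and $\ell_2=e^{-a(2u_1+u_2)}$.

All three variables are positive and increasing, and $u_1\ge1$. Hence $\frac{d}{dt}(au_1)\ge u_1\dot a\ge e^{-au_1}$, which forces $au_1\to\infty$. It follows that

$$0<\dot u_2/\dot u_1\le\ell_2/\ell_1\le e^{-au_1}\to0.$$

Direct differentiation shows that $a^2-u_1^2-u_2^2$ is constant; this is the balancedness law of Du et al. (2018). If $u_1$ were bounded, then $u_2$ would be bounded by the last display, and so would $a$. This contradicts $au_1\to\infty$. So $u_1\to\infty$, and l'Hôpital's rule gives $u_2/u_1\to0$.

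The slope $u_2/u_1$ starts at $2$, so it passes through $1/3$, where $\rho_1=1$. Afterwards $\rho_1\to\cos(x_1,\bar x_{+1})=3/\sqrt{10}<1$. Thus $\dot\rho_1$ is negative at some time. ∎

## C Theory with Clipping

Per-example clipping replaces each $\ell_i$ in (1), and hence in $z_c$, by $\ell_i\min(1,C/\|\nabla\ell_i\|)$. The new weights are at most $\ell_i$, are bounded away from zero on bounded parameter sets, and are continuous away from the ReLU kinks. The proofs of Theorem 3.3(i), Theorem 3.4 and Proposition 3.5 need nothing more from the weights. These three results therefore hold for the clipped flow at every clipping threshold $C>0$.

The approximation bound of Ke et al. (Theorem 2.2) is correct as printed, and it can be proved without Itô's formula or Gronwall's inequality. Let $b$ be the clipped drift, so $\|b\|\le nC$, and let $Q_t$ be standard Brownian motion in the parameter space $\mathbb R^p$. Started from the same point, the diffusion $\theta_t$ with noise multiplier $\sigma$ and the zeroth order flow $\tilde\theta_t$ satisfy

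$$\theta_t-\tilde\theta_t=\int_0^t\big(b(\theta_s)-b(\tilde\theta_s)\big)\,ds+\sqrt2\,\sigma Q_t.$$

Since $\mathbb E\|Q_t\|^2=pt$, the triangle inequality in $L^2$ gives their bound:

$$\mathbb E\|\theta_t-\tilde\theta_t\|^2\le\big(2nCt+\sigma\sqrt{2pt}\big)^2.$$
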